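# Jacobi Curves in Optimal Control: Families of Extremals and Value Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agrachev and Beschastnyi attached a Jacobi curve to every extremal of finite Morse index, however irregular its control. In this paper we ask whether that curve describes the neighbouring extremals, as the classical Jacobi equation does. We answer the question for control-affine problems with controls in a polytope. If a one-parameter family of finite-index extremals is Lipschitz in Goh's $L^2$-norm, then its derivative lies in the Jacobi curve wherever it exists, with at most countably many exceptions. Nothing is assumed about the switchings. It follows that, under quadratic growth, the Jacobi curve gives the Hessian of the value function almost everywhere. The exponent $2$ is sharp. Chaotic chattering produces polynomial counterexamples for every smaller exponent, and a value function that is smooth on an open set where no Jacobi curve gives its Hessian.

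## Introduction

Take the simplest problem of the calculus of variations,
$$\int_0^T L(q,\dot q)\,dt\to\min,\qquad q(0)=q_0,\quad q(T)=x,$$
with $L_{\dot q\dot q}>0$, and let $V(x)$ be its value. The extremals $\lambda=(p,q)$ solve a smooth Hamiltonian system, whose linearization is the Jacobi equation. The solutions of that equation with $\delta q(0)=0$ fill a Lagrangian plane $\mathcal L_t$ at time $t$, and $t\mapsto\mathcal L_t$ is the *Jacobi curve*. By Morse's theorem, this curve gives the index of the second variation. It also describes the nearby extremals.

**Theorem (classical).** *If $\lambda^a$ is a smooth family of extremals issuing from $q_0$, then $\partial_a\lambda^a(T)\in\mathcal L_T$. If they are minimizers and $a\mapsto q^a(T)$ is a diffeomorphism onto an open set, then $\mathcal L_T$ is the graph of the Hessian of $V$.*

The proof consists in differentiating an ODE. In optimal control there may be nothing to differentiate, since extremal controls can be singular, can chatter [15] and can be chaotic [10]. Agrachev and Beschastnyi [2] therefore define $\mathcal L_t$ as an *$\mathcal L$-derivative* [1], a limit of finite-dimensional approximations of the second variation. They give an algorithm for it and extend Morse's theorem. Their motivation is that the $\mathcal L$-derivative is the image of a tangent space when the critical points form a manifold [2, Remark 1.1]. We ask what remains of this when there is no manifold:

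*Is the $\mathcal L$-derivative still a derivative?*

There is reason for doubt. The construction uses only reparametrizations of time and two-sided variations, which keep the control on its face of the control set. The difference of two nearby bang-bang controls is of neither kind. If it can be approximated by such variations, then the algorithm of [2] computes the sensitivity of optimal trajectories as well as their index.

We answer the question for control-affine problems with controls in a polytope.

- The derivative of a family of extremals lies in $\mathcal L_T$ if the primitives of the controls are Lipschitz in the parameter, in $L^2$ and at the final time. The exceptional parameters lie on countably many Lipschitz hypersurfaces (Theorem 2.2). The controls are only measurable, and the extremals may be abnormal.
- When the initial point is free, $\mathcal L_T$ is the graph of the Hessian of the value function for almost every end point and every minimizer with quadratic growth (Theorem 2.3).
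- The first statement fails with $L^r$ in place of $L^2$, for every $r<2$. The second fails on an open set without quadratic growth. The counterexamples have constant vector fields and quadratic costs (Theorem 3.1).

The earlier results of this kind known to us assume a finite switching structure or a smooth maximized Hamiltonian. Fields of bang-bang extremals are linked to the second variation in [5] for simple switchings and in [12] for a double one. The closest work is that of Agrachev and Motta [4]. For finite concatenations of regular arcs with strong Legendre conditions, they compute the $\mathcal L$-derivative and build a Lipschitz field of extremals. Their control sets may be curved, a case we do not treat. Cannarsa, Frankowska and Scarinci [7] obtain the Hessian of the value function from a Riccati equation. They need a maximized Hamiltonian of class at least $C^2$ for $p\ne0$, which generally fails for polytopes.

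Section 1 recalls $\mathcal L$-derivatives and extends the second variation to variations with jumps. Section 2 contains the positive results and Section 3 the counterexamples. Appendix A derives the formula for the second variation, and Appendix B proves three auxiliary lemmas.

## 1. $\mathcal L$-derivatives for problems with polyhedral constraints

### 1.1. General definitions

Consider a critical point of a constrained variational problem. Let $\mathcal V$ be the space of variations, $A:\mathcal V\to\mathbb R^N$ the differential of the constraint, and $Q$ the second differential of the Lagrange function. The *index* is the negative inertia index of $Q|_{\ker A}$. For a finite-dimensional subspace $W\subset\mathcal V$ put
$$\mathcal L(W)=\{(\xi,A\mathbf v):\ \mathbf v\in W,\quad Q(\mathbf v,\mathbf v')=\langle\xi,A\mathbf v'\rangle\ \ \forall\,\mathbf v'\in W\}.$$
This plane is Lagrangian for the form $\sigma((\xi,x),(\xi',x'))=\langle\xi,x'\rangle-\langle\xi',x\rangle$.

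**Theorem 1.1** ([1]; [2, Theorem 1.2]). *If the index is finite, the net $\mathcal L(W)$, directed by inclusion, converges to a Lagrangian plane $\mathcal L$. The limit is unchanged if $\mathcal V$ is replaced by a subspace that is dense in a norm for which $A$ and $Q$ are continuous.*

The plane $\mathcal L$ is the *$\mathcal L$-derivative*. We recognize its elements by the following test, proved in Appendix B.

**Lemma 1.1.** *Let the index be finite. Suppose that $\mathbf v_j\in\mathcal V$ satisfy*
$$A\mathbf v_j\to x,\qquad Q(\mathbf v_j,\mathbf v')\to\langle\xi,A\mathbf v'\rangle\quad\forall\,\mathbf v'\in\mathcal V,\qquad \sup_jQ(\mathbf v_j,\mathbf v_j)<\infty .$$
*Then $(\xi,x)\in\mathcal L$.*

### 1.2. Optimal control problems and time variations

We study the problem
$$\dot q=f_0(q)+\sum_{i=1}^ku_if_i(q),\qquad q\in\mathbb R^n,\quad u\in U,$$
$$J=g(q(0))+\int_0^T\Big(L_0(q)+\sum_{i=1}^ku_iL_i(q)\Big)dt\to\min .$$
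The data are smooth and $U\subset\mathbb R^k$ is a compact convex polytope. The time $T$ and the point $q(T)$ are prescribed, and $q(0)$ lies in an embedded submanifold $N_0$.

Fix $\nu\in\{0,1\}$. For $\lambda=(p,q)$ put
$$h_i=\langle p,f_i\rangle-\nu L_i,\qquad H=\max_{u\in U}\Big(h_0+\sum u_ih_i\Big).$$
We write $\vec h=(-\partial_qh,\partial_ph)$, so that $dh=\sigma(\cdot,\vec h)$. An *extremal* is a pair $(\lambda,u)$ such that $\dot\lambda=\vec h_0+\sum u_i\vec h_i$, the value $u(t)$ realizes the maximum for a.e. $t$, and $\lambda(0)$ belongs to
$$\mathcal N=\{(p,q):\ q\in N_0,\ \ p-\nu\,dg(q)\perp T_qN_0\}.$$
The function $H$ is constant along an extremal.

Following [2, Section 1.3], we make the physical time a state $\tau$, with $\tau(0)=0$ and $\dot\tau=1+u_0$. Hats denote objects in the extended space. The reparametrized dynamics and running cost are linear in $w=(1+u_0)(1,u)\in\mathbb R^{k+1}$, and the Hamiltonian is
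$$h_w=w_0(h_0+p_\tau)+\sum_{i\ge1} w_ih_i .$$
An extremal lifts to $\hat\lambda$ by setting $w=(1,u)$, $\tau=t$ and $p_\tau=-H(\lambda(T))$.

A *generator* is a vector $e=(1,\bar u)$, where $\bar u$ is a vertex of $U$. It is *active* at $t$ if $\bar u$ lies in the smallest face containing $u(t)$. Let $\mathcal T_e\subset[0,T]$ be the set of such times, and let $S(t)$ be the span of the generators active at $t$. Then $w(t)\in S(t)$, and the maximum condition gives
$$h_e(\hat\lambda(t))=0\quad\text{for a.e. }t\in\mathcal T_e. \tag{1}$$
In the variable $w$, the two-sided variations and the time variations together form the space
$$\mathcal V=\{(\zeta,v):\ \zeta\in T_{q(0)}N_0,\ \ v\in L^\infty([0,T],\mathbb R^{k+1}),\ \ v(t)\in S(t)\}.$$
Here $A$ is the differential of the end point $\hat q(T)$. The form $Q$ is the second differential of $\nu J-\langle\hat p(T),\hat q(T)\rangle$, with $\hat p(T)$ frozen.

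**Definition 1.1.** For an extremal of finite index, $\hat{\mathcal L}_T\subset\mathbb R^{2n+2}$ is the $\mathcal L$-derivative of these data. The Lagrangian plane $\mathcal L_T\subset\mathbb R^{2n}$ is its reduction to fixed time: we intersect with $\{\delta\tau=0\}$ and forget $\delta p_\tau$. The same construction on $[0,t]$ gives the Jacobi curve $\mathcal L_t$.

We express $Q$ through the primitive of $v$, as in Goh's transformation [9]. Let $\Phi_t$ be the fundamental matrix of $\dot\eta=D\vec h_{w(t)}(\hat\lambda(t))\eta$. For $e,e'\in\mathbb R^{k+1}$ put
$$X(t)e=\Phi_t^{-1}\vec h_e(\hat\lambda(t)),\qquad G_t(e,e')=\sigma(X(t)e,X(t)e').$$
Both are Lipschitz in $t$. Consider the Hilbert space
$$\mathcal Y=T_{\hat\lambda(0)}\hat{\mathcal N}\times L^2([0,T],\mathbb R^{k+1})\times\mathbb R^{k+1}.$$
To a triple $\mathbf y=(z_0,y,y_T)\in\mathcal Y$ we attach
$$R(t)=z_0-\int_0^t\dot Xy\,ds,\qquad \psi(t)e=\sigma(R(t),X(t)e),\qquad (\xi,x)=\Phi_T\big(R(T)+X(T)y_T\big).$$
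We call $(\xi,x)$ the *final vector*. Both it and $\psi\in H^1$ depend linearly and continuously on $\mathbf y$.

A variation $(\zeta,v)$ gives a triple if we take $y(t)=\int_0^tv$, $y_T=y(T)$ and any $z_0$ projecting to $\zeta$. We use the same symbol for the variation and the triple.

**Proposition 1.1.** *For variations $\mathbf y,\mathbf y'$ we have $A\mathbf y=x$ and*
$$Q(\mathbf y,\mathbf y')=\langle\xi,x'\rangle-\int_0^T\big(G_t(y,v')+\psi v'\big)\,dt. \tag{2}$$

The proof is in Appendix A. Integrating by parts, we get
$$Q(\mathbf y,\mathbf y')=B(\mathbf y,\mathbf y')-\int_0^TG_t(y,v')\,dt, \tag{3}$$
where
$$B(\mathbf y,\mathbf y')=\langle\xi,x'\rangle-\psi(T)y'_T+\int_0^T\dot\psi\,y'\,dt$$
is a bounded form on $\mathcal Y$.

### 1.3. Step variations

In this subsection and in Subsection 2.1 we fix an extremal of finite index. Since $\ker A$ has finite codimension, $Q$ has finite negative index on all of $\mathcal V$. Choose a maximal family $\mathbf n_i$ with $Q(\mathbf n_i,\mathbf n_l)=-\delta_{il}$. By (2), each $Q(\cdot,\mathbf n_i)$ is bounded in the norm of $\mathcal Y$. Hence all variations satisfy
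$$Q(\mathbf y,\mathbf y)\ \ge\ -\sum_iQ(\mathbf y,\mathbf n_i)^2\ \ge\ -C_0\|\mathbf y\|^2. \tag{4}$$

A generator $e$ is *used* on an open interval $I\subset\mathbb R$ if $\mathcal T_e\cap I$ has positive measure. Let $E(I)$ be the span of the generators used on $I$.

There are finitely many generators. So for each $t\in\mathbb R$ there is $\delta(t)>0$ such that the generators used on $(t,t+\delta)$, and those used on $(t-\delta,t)$, do not depend on $\delta\in(0,\delta(t)]$. We say that they are used at the *half-points* $t+$ and $t-$, and denote their spans by $E(t+)$ and $E(t-)$. Half-points are ordered by time, with $t-<t+$. A continuous function of time is evaluated at $t\pm$ as at $t$. Note that $E(\omega)=0$ unless $0+\le\omega\le T-$.

The next lemma is a one-sided Goh condition, valid at every instant. Its proof is the usual commutator argument; compare [9, 3].

**Lemma 1.2.** *For every half-point $\omega$, the form $G_\omega$ vanishes on $E(\omega)\times E(\omega)$.*

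*Proof.* Let $e,e'$ be generators used at $\omega$. In the one-sided $\delta$-neighbourhood of $\omega$, choose four disjoint intervals on which $e,e',e,e'$ are used, in this order. They carry a variation with $z_0=0$ whose primitive runs around the parallelogram $0,e,e+e',e',0$. Then $\|\mathbf y\|^2=O(\delta)$, and (3) gives $Q(\mathbf y,\mathbf y)=-2G_\omega(e,e')+O(\delta)$. By (4), $G_\omega(e,e')\le0$. Now exchange $e$ and $e'$. ∎

**Definition 1.2.** A *step variation* consists of a vector $z_0\in T_{\hat\lambda(0)}\hat{\mathcal N}$ and finitely many jumps $\Delta_\omega\in E(\omega)$.

It defines a triple in which $y$ is the step function starting from $0$ with these jumps, and $y_T=\sum\Delta_\omega$. We write $y(\omega)=\sum_{\omega'<\omega}\Delta_{\omega'}$ for the value just before the jump at $\omega$. For two step variations set
$$Q(\mathbf y,\mathbf y')=B(\mathbf y,\mathbf y')-\sum_\omega G_\omega\big(y(\omega),\Delta'_\omega\big). \tag{5}$$

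**Lemma 1.3.** *Step variations have approximations $\mathbf y^\rho$ by ordinary variations such that $\mathbf y^\rho\to\mathbf y$ in $\mathcal Y$ and $Q(\mathbf y^\rho,\mathbf y'^\rho)\to Q(\mathbf y,\mathbf y')$ as $\rho\to0$. In particular, $Q+C_0\langle\cdot,\cdot\rangle_{\mathcal Y}$ is symmetric and nonnegative on step variations.*

*Proof.* Expand $\Delta_\omega$ in a basis of generators used at $\omega$. Spread each term uniformly over the part of the corresponding set $\mathcal T_e$ that lies in the one-sided $\rho$-neighbourhood of $\omega$. Convergence in $\mathcal Y$ is clear.

On this neighbourhood, $y^\rho-y(\omega)$ and $v'^\rho$ take values in $E(\omega)$. They are bounded in $L^\infty$ and $L^1$ respectively. By Lemma 1.2, the neighbourhood contributes $G_\omega(y(\omega),\Delta'_\omega)+O(\rho)$ to the integral in (3). The last assertion follows from (4). ∎

## 2. Families of extremals and tangency theorems

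### 2.1. Weak Jacobi fields

We extend the function $y$ of a triple by $0$ for $t<0$ and by $y_T$ for $t>T$.

**Definition 2.1.** A triple $\mathbf y\in\mathcal Y$ is a *weak Jacobi field* if:

- **(J1)** on every open interval $I\subset\mathbb R$, the function $y$ is a.e. constant modulo $E(I)$;
- **(J2)** for every generator $e$, we have $G_t(y(t),e)+\psi(t)e=0$ for a.e. $t\in\mathcal T_e$.

Condition (J2) is the linearization of (1).

**Theorem 2.1.** *If the index is finite, the final vector of every weak Jacobi field belongs to $\hat{\mathcal L}_T$.*

The difficulty is that the integral in (3) is not controlled by the norm of $\mathcal Y$, so the approximations of $y$ must be chosen with care.

We evaluate $y$ only at its Lebesgue points. By (J1), $y(s')-y(s)\in E((s,s'))$ for any two such points $s<s'$. Hence the values of $y$ on $[t,t+\delta(t))$ lie in one affine subspace $Y(t+)$ parallel to $E(t+)$. We define $Y(t-)$ in the same way. The following lemma is proved in Appendix B.

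**Lemma 2.1.** *Let $\alpha<\beta$ be Lebesgue points. In $L^2(\alpha,\beta)$, the function $y$ is a limit of step functions $\bar y$ with these properties:*

- *$\bar y$ goes from $y(\alpha)$ to $y(\beta)$ by finitely many jumps at half-points $\alpha+\le\omega\le\beta-$;*
- *the values of $\bar y$ before and after the jump at $\omega$ both lie in $Y(\omega)$.*

*Proof of Theorem 2.1.* Define the *defect* at a half-point $\omega$ by
$$\kappa_\omega(e)=G_\omega(c,e)+\psi(\omega)e,\qquad e\in E(\omega),\quad c\in Y(\omega).$$
By Lemma 1.2 it does not depend on $c$. We first show that all defects vanish. One cannot simply pass to the limit in (J2), because $y$ may be very large on a thin set $\mathcal T_e$.

*Step 1.* Suppose that some defect is nonzero, and choose such a half-point with $\dim E(\omega)$ minimal. We treat the case $\omega=t+$. The case $t-$ is the same with left and right exchanged.

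Put $E=E(t+)$. Fix a Lebesgue point $b\in(t,T)$ with $b<t+\delta(t)$, and put $c=y(b)$. Then $y-c$ takes values in $E$ on $[t,b]$. The function
$$\chi(s)=\big(G_s(c,\cdot)+\psi(s)\big)\big|_E$$
belongs to $H^1$, and $\chi(t)=\kappa_{t+}$.

For $s\in(t,b]$ we have $E(s\pm)\subset E$. Let $K$ consist of $t$ and of those $s\in(t,b]$ for which $E(s+)$ or $E(s-)$ equals $E$. This set is closed: if its points accumulate at $s$ from one side, then the space at $s$ on that side contains $E$. For each $s\in K$ choose a half-point $\omega_s$ over $s$ with $E(\omega_s)=E$. We will use two facts:

- $G_s$ vanishes on $E\times E$ for $s\in K$, by Lemma 1.2;
- the defects vanish over $(t,b]\setminus K$, by minimality.

Let $e$ be a generator used at $t+$. We claim that
$$|\chi(s)e|\le C\operatorname{dist}(s,K)^{1/4}\quad\text{for a.e. }s\in\mathcal T_e\cap(t,b), \tag{6}$$
with $C$ independent of $s$. Letting $s\to t$ gives $\kappa_{t+}(e)=0$. These generators span $E$, so this is the desired contradiction.

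*Step 2.* We prove (6). We may assume that $s$ is a Lebesgue point, that $e$ is used at $s+$, and that (J2) holds at $s$. Thus
$$G_s(y(s)-c,e)=-\chi(s)e. \tag{7}$$
If $s\in K$, the left side is zero.

Otherwise put $d=\operatorname{dist}(s,K)>0$. Let $\alpha$ be the last point of $K$ before $s$, and $\beta$ the first point of $K\cup\{b\}$ after $s$. With $M=\int_t^b|y-c|^2$, choose Lebesgue points $\alpha'\in(\alpha,s)$ and $\beta'\in(s,\beta)$ such that
$$(s-\alpha)\,|y(\alpha')-c|^2\le M,\qquad(\beta-s)\,|y(\beta')-c|^2\le M. \tag{8}$$
If $\beta\notin K$, take $\beta'=b$ instead. In either case both $|y(\alpha')-c|$ and $|y(\beta')-c|$ are at most $(M/d)^{1/2}$.

Build a step variation $\mathbf y_1$ with $z_0=0$ from the following jumps:

1. the jump $y(\alpha')-c$ at $\omega_\alpha$;
2. the jumps given by Lemma 2.1 on $[\alpha',s]$ and on $[s,\beta']$, with $L^2$-errors at most $1$;
3. the jump $c-y(\beta')$ at $\omega_\beta$, if $\beta\in K$.

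The function $y_1$ takes values in $E$, ends at $0$, and satisfies $y_1(s+)=y(s)-c$. By (8), $\|\mathbf y_1\|\le C$.

Consider the sum in (5) for $Q(\mathbf y_1,\mathbf y_1)$. The jumps over $K$ contribute nothing. At every other jump, $y_1(\omega)+c\in Y(\omega)$ and $\kappa_\omega=0$, so $G_\omega(y_1(\omega),\Delta_\omega)=-\chi(\omega)\Delta_\omega$. Summation by parts gives
$$Q(\mathbf y_1,\mathbf y_1)=B(\mathbf y_1,\mathbf y_1)+\Big[\chi\,(y-c)\Big]_{\alpha'}^{\beta'}-\int_{\alpha'}^{\beta'}\dot\chi\,y_1\ \le\ Cd^{-1/2}.$$

Next let $s'\in K$ be nearest to $s$. Let $\mathbf y_2$ have $z_0=0$, the jump $e$ at $s+$ and the jump $-e$ at $\omega_{s'}$. Then $\|\mathbf y_2\|^2=|e|^2d$. By (5) and (7),
$$Q(\mathbf y_2,\mathbf y_2)=B(\mathbf y_2,\mathbf y_2)=O(d),\qquad Q(\mathbf y_1,\mathbf y_2)=\chi(s)e+O(d^{1/2}).$$
The Cauchy–Schwarz inequality for the nonnegative form of Lemma 1.3 now yields
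$$|\chi(s)e|\le Cd^{1/2}+C\,(d^{-1/2}\cdot d)^{1/2}.$$
Since $d\le T$, this proves (6).

*Step 3.* Apply Lemma 2.1 on $[-1,T+1]$. It gives step variations $\mathbf y_j\to\mathbf y$ in $\mathcal Y$, with the same $z_0$ and $y_T$ as $\mathbf y$. Since all defects vanish,
$$Q(\mathbf y_j,\mathbf y_j)=B(\mathbf y_j,\mathbf y_j)+\sum_\omega\psi(\omega)\Delta_{j,\omega}=B(\mathbf y_j,\mathbf y_j)+\psi(T)y_T-\int_0^T\dot\psi\,y_j\,dt .$$
The right side is bounded. By Lemma 1.3 we may replace the $\mathbf y_j$ by ordinary variations, keeping the convergence and the bound.

Let $(\xi,x)$ be the final vector of $\mathbf y$. Then $A\mathbf y_j\to x$. For a fixed variation $\mathbf y'$, formula (2) and condition (J2) give $Q(\mathbf y_j,\mathbf y')\to\langle\xi,A\mathbf y'\rangle$. Lemma 1.1 finishes the proof. ∎

### 2.2. Derivatives of families

For $1\le r<\infty$ put
$$\|v\|_{-1,r}=\|y\|_{L^r(0,T)}+|y(T)|,\qquad y(t)=\int_0^tv.$$
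For $r=2$ this is Goh's norm, the standard one for singular problems [6]. It is weaker than the $L^1$-norm of $v$.

Let $(\lambda^a,u^a)$ be extremals indexed by an arbitrary set $P\subset\mathbb R^m$.

**Definition 2.2.** The family is *calm* at $a$ if there is a constant $C$ such that
$$\|u^{a'}-u^a\|_{-1,2}\le C|a'-a|$$
for all $a'\in P$ with $|a'-a|+\|u^{a'}-u^a\|_{L^2}$ small enough.

For instance, Fuller's chattering controls [15] form a calm family. Up to an additive constant, their primitives have the form $c\,\Upsilon((t-t_*)/c)$, with $\Upsilon$ Lipschitz and with parameters $t_*$ and $c>0$.

We call a subset of $\mathbb R^m$ *thin* if it is covered by countably many graphs of Lipschitz functions over hyperplanes. Thin sets have measure zero, and for $m=1$ they are countable.

**Theorem 2.2.** *For every family of extremals there is a thin set $Z$ with the following property. Let $a\in P\setminus Z$. Suppose that $(\lambda^a,u^a)$ has finite index, that the family is calm at $a$, and that*
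$$\lambda^{a'}(T)=\lambda^a(T)+D(a'-a)+o(|a'-a|),\qquad a'\in P,$$
*for a linear map $D$. Then the image of $D$ lies in the plane $\mathcal L_T$ of $(\lambda^a,u^a)$.*

In particular, if $D$ has rank $n$, its image is $\mathcal L_T$. The proof uses a variant of the classical argument on contingents [14, Chapter IX], given in Appendix B.

**Lemma 2.2.** *Let $\Psi$ be any map from $P$ to a separable metric space. For $a\in P$, consider the limits of $(a_j-a)/|a_j-a|$ along sequences in $P\setminus\{a\}$ with $a_j\to a$ and $\Psi(a_j)\to\Psi(a)$. For all $a$ outside a thin set, these limits span $\mathbb R^m$.*

*Proof of Theorem 2.2.*

*Step 1.* Let $\Psi(a)$ consist of $u^a\in L^2$ and of the spaces $E^a(I)$ for all intervals $I$ with rational ends. Each $E^a(I)$ ranges over a finite set, so the target is separable and metrizable in the product topology. Let $Z$ be the thin set of Lemma 2.2.

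Fix $a\notin Z$ as in the statement, and drop the superscript $a$. Take a sequence as in the lemma, with $\varepsilon_j=|a_j-a|$ and $(a_j-a)/\varepsilon_j\to\bar a$. It suffices to prove that $D\bar a\in\mathcal L_T$. We mark the objects attached to $a_j$ by the subscript $j$. Thus $u_j\to u$ in $L^2$, and for each rational interval $I$ we have $E_j(I)=E(I)$ for large $j$.

*Step 2.* Put
$$y_j(t)=\varepsilon_j^{-1}\int_0^t(w_j-w),\qquad z_j=\varepsilon_j^{-1}\Phi_t^{-1}(\hat\lambda_j-\hat\lambda),\qquad R_j=z_j-Xy_j .$$
By calmness, $y_j$ is bounded in $L^2$ and $y_j(T)$ is bounded. Since $H$ is locally Lipschitz, $z_j(T)$ is bounded too. By continuous dependence, $\hat\lambda_j\to\hat\lambda$ uniformly.

Subtracting the two Hamiltonian systems, we obtain $\dot z_j=M_jz_j+X\dot y_j$, where
$$M_j=\Phi_t^{-1}\Big(\int_0^1D\vec h_{w_j}\big(\hat\lambda+s(\hat\lambda_j-\hat\lambda)\big)\,ds-D\vec h_w(\hat\lambda)\Big)\Phi_t .$$
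These matrices are uniformly bounded and tend to $0$ in $L^2$. Now
$$\dot R_j=M_j(R_j+Xy_j)-\dot Xy_j,$$
so Gronwall's inequality, applied backwards from $T$, bounds $R_j$ in $H^1$.

Along a subsequence, $y_j\rightharpoonup y$ in $L^2$, $y_j(T)\to y_T$, $R_j\to R$ uniformly, and $u_j\to u$ a.e. Since $M_jz_j\to0$ in $L^1$, we have $\dot R=-\dot Xy$. The vector $z_0=R(0)=\lim z_j(0)$ is tangent to $\hat{\mathcal N}$. Hence $\mathbf y=(z_0,y,y_T)$ belongs to $\mathcal Y$. Its final vector has $\delta\tau=0$ and projects to $D\bar a$.

*Step 3.* We check that $\mathbf y$ is a weak Jacobi field. Extend $y_j$ by constants outside $[0,T]$. On a rational interval $I$ we have $\dot y_j\in E(I)$ for large $j$, so $y_j$ is constant modulo $E(I)$. This passes to the weak limit. Exhausting an arbitrary interval by rational ones gives (J1).

Fix a generator $e$. The points of $U$ at which $e$ is active form a relatively open set, since its complement is a union of closed faces. Therefore, for a.e. $t\in\mathcal T_e$, the generator $e$ is active at $u_j(t)$ for large $j$. By (1), the functions
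$$\varepsilon_j^{-1}\big(h_e(\hat\lambda_j)-h_e(\hat\lambda)\big)$$
tend to $0$ a.e. on $\mathcal T_e$. They also converge weakly in $L^2$ to $\sigma(R+Xy,Xe)=G_t(y,e)+\psi e$. This proves (J2), and Theorem 2.1 gives $D\bar a\in\mathcal L_T$. ∎

**Remark 2.1.** A weak Jacobi field cut at a Lebesgue point $t$ is a weak Jacobi field on $[0,t]$, where the index is again finite. Suppose that the family is also differentiable at $a$ as a map into $L^2([0,T],\mathbb R^{2n})$. Then the same proof shows that $\partial_a\lambda^a(t)$ takes values in $\mathcal L_t$ for a.e. $t$.

**Example 2.1.** The exceptional set is needed. Take $T=2$, $U=[-1,1]^2$, $q(0)=0$ and
$$\dot q=(u_1,u_2,1),\qquad J=-\int_0^2q_3(u_1+u_2)\,dt .$$
For small $a$, the normal extremal with $p(0)=(a-1,-a-1,0)$ switches $u_1$ at time $1-a$ and $u_2$ at time $1+a$. This family is calm, and $\lambda^a(2)$ is affine in $a$, with $q^a(2)=(2a,-2a,2)$.

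At $a=0$ the switchings coincide. Variations then change only the durations of the two arcs. So $Q$ has finite rank, and $\delta q_1=\delta q_2$ on $\mathcal L_T$. Hence $\partial_a\lambda^a(2)\notin\mathcal L_T$ at $a=0$.

### 2.3. The Hessian of the value function

Now let $N_0=\mathbb R^n$ and $\nu=1$, and let the fields $f_i$ grow at most linearly. Denote by $J(x,u)$ the cost of the trajectory with control $u$ that ends at $x$, and put $V(x)=\min_uJ(x,u)$.

The second derivatives of $J$ in $x$ are locally bounded, uniformly in $u$, so $V$ is locally semiconcave. Each minimizer has a unique extremal lift. Its final covector is $p(T)=\partial_xJ(x,u)$, a supergradient of $V$ at $x$.

We use Alexandrov's theorem in the following form [13]. For almost every $x$, all supergradients $p'$ of $V$ at nearby points $x'$ satisfy
$$p'=dV(x)+D^2V(x)(x'-x)+o(|x'-x|).$$
We then say that $V$ is twice differentiable at $x$.

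A minimizer $u$ has *quadratic growth* if, for some $c>0$,
$$J(x,u')\ge J(x,u)+c\,\|u'-u\|^2_{-1,2}$$
for all admissible $u'$ close to $u$ in $L^2$.

**Theorem 2.3.** *There is a thin set $Z\subset\mathbb R^n$ with the following property. If $V$ is twice differentiable at $x\notin Z$, then every minimizer ending at $x$ that has quadratic growth satisfies*
$$\mathcal L_T=\{(D^2V(x)\,\delta q,\ \delta q):\ \delta q\in\mathbb R^n\}. \tag{9}$$
*In particular, this conclusion holds for almost every $x$.*

*Proof.* We first check that minimizers have index zero. Consider the variations for which $w+sv$ stays in the cone over $\{1\}\times U$ for small $|s|$. They form an $L^2$-dense subspace of $\mathcal V$, as one sees by cutting $v$ off where $u(t)$ is close to the relative boundary of its face. This subspace contains all $\zeta$ and the variation $v=w$, so $A$ is onto on it. The perturbed trajectories with $\tau(T)=T$ are reparametrized admissible trajectories with the same cost. The second-order necessary condition for a regular constraint, and density, now give $Q\ge0$ on $\ker A$.

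Next we check calmness. Let $\gamma,\gamma'$ be trajectories, in a fixed compact set, of a smooth system $\dot\gamma=F_0+\sum u_iF_i$ with admissible controls $u,u'$. Put $y=\int_0^t(u'-u)$. The derivative of $\gamma'-\gamma-\sum y_iF_i(\gamma)$ is bounded by $C(|\gamma'-\gamma|+|y|)$. By Gronwall's inequality,
$$|\gamma'(T)-\gamma(T)|\le C\big(|\gamma'(0)-\gamma(0)|+\|u'-u\|_{-1,2}\big),$$
and the same holds with $0$ and $T$ exchanged. Apply this backwards to $q$, and then forwards to the Hamiltonian system started at $(dg(q(0)),q(0))$. We obtain, locally uniformly in $x$,
$$|\partial_xJ(x,u')-\partial_xJ(x,u)|\le C\|u'-u\|_{-1,2}.$$
Suppose that $u$ has quadratic growth at $x$, and that $u'$ is a minimizer at $x'$ with $(x',u')$ close to $(x,u)$. Then
$$c\|u'-u\|^2_{-1,2}\le J(x,u')-J(x,u)-J(x',u')+J(x',u)\le C|x'-x|\,\|u'-u\|_{-1,2}.$$

Finally, let $P$ be the set of points of twice differentiability at which some minimizer with quadratic growth violates (9). Choose one such minimizer for each $x\in P$. This family satisfies the hypotheses of Theorem 2.2 at every point, and the image of $D$ is the right side of (9). Both sides of (9) have dimension $n$, so inclusion would imply equality. Hence $P$ is thin. ∎

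**Example 2.2.** Let $\dot q=Fq+F'u$ with constant matrices and $\ker F'=0$. Let $L_1,\dots,L_k$ be constant, and let $L_0$ and $g$ have positive definite Hessians. By convexity, $J(x,u')-J(x,u)$ at a minimizer $u$ controls $|\Delta q(0)|^2+\|\Delta q\|^2_{L^2}$, where $\Delta q$ is the difference of the trajectories. Also $\Delta q(T)=0$ and
$$F'y(t)=\Delta q(t)-\Delta q(0)-\int_0^tF\Delta q .$$
So every minimizer has quadratic growth, and (9) holds almost everywhere with no further assumption.

## 3. Chaotic chattering and sharpness

### 3.1. The construction

**Theorem 3.1.** *The following occur for problems of Subsection 2.3 in $\mathbb R^8$, with constant fields $f_i$ and with $L_i$ and $g$ polynomials of degree at most two.*

1. *For every $r\in[1,2)$ there are a problem and a family of global minimizers $(\lambda^a,u^a)$, $a\in[0,1]$, such that $\lambda^a(T)$ is affine in $a$ and*
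$$\|u^{a'}-u^a\|_{-1,r}\le C|a'-a|,$$
*but $\partial_a\lambda^a(T)\notin\mathcal L_T$ for every $a$.*
2. *There is a problem whose value function vanishes on a nonempty open set $\Omega$, while (9) fails for every minimizer ending in $\Omega$.*

The system iterates the tent map infinitely often in finite time, by pouring fluid between tanks. Chaos in switched flows of this kind goes back to [8].

Fix $\theta\in(4^{-1/3},1)$ and put
$$t_j=\sum_{0\le l<j}\theta^l,\qquad t_*=\frac1{1-\theta},\qquad T=1+10t_* .$$
The state is $q=(x,b,a)$, where $x=(x^0,x^1,x^2)$ and $x^i=(\alpha^i,\beta^i)\in\mathbb R^2$. The index $i$ is read modulo $3$. The coordinate $a$ is constant in time.

A *mode* consists of a velocity for the seven coordinates $(x,b)$ and a vector $\gamma\in\{0,1\}^7$ that marks which of them are penalized. The modes are listed below. Velocities that are not shown are zero.

| Mode | Velocity | Penalized coordinates |
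|---|---|---|
| $(i,0)$ | $\dot\alpha^i=\dot\beta^i=-\frac12,\ \ \dot\alpha^{i+1}=\theta$ | $b,\ x^{i+2}$ |
| $(i,1)$ | $\dot\alpha^i=-1,\ \ \dot\beta^{i+1}=\theta$ | $b,\ x^{i+2},\ [\beta^i]$ |
| $(i,2)$ | $\dot\beta^i=-1,\ \ \dot\beta^{i+1}=\theta$ | $b,\ x^{i+2},\ [\alpha^i]$ |
| rest | $0$ | $b,\ x$ |
| exit modes | $\dot b=1,\ \ \dot x\in\{\pm1\}^6$ | none |

The coordinates in brackets are penalized in *Problem II*, but not in *Problem I*. Let $U\subset\mathbb R^{14}$ be the convex hull of the modes. For $u=(\bar u,\gamma)\in U$ set
$$(\dot x,\dot b)=\bar u,\qquad L=\tfrac12\sum_{l=1}^7\gamma_lq_l^2,\qquad g=\tfrac12\big(|x-\iota(a)|^2+b^2\big),$$
where $\iota(a)=((a,1-a),0,0)$. All costs are nonnegative.

Every mode $(i,l)$ is a vertex of $U$. Indeed, the modes that share its vector $\gamma$ span a face of $U$ and are affinely independent.

For $a\in[0,1]$ put $a_0=a$ and $a_{j+1}=2\min(a_j,1-a_j)$. The *standard trajectory* starts at $(\iota(a),0,a)$. At time $t_j$ it has $x^j=\theta^j(a_j,1-a_j)$, and the other two pairs vanish. On $[t_j,t_{j+1}]$ it does the following:

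- it uses mode $(j,0)$ for a time $\theta^ja_{j+1}$, which empties the smaller coordinate of $x^j$;
- for the remaining time $\theta^j(1-a_{j+1})$ it uses mode $(j,1)$ if $a_j\ge\frac12$, and mode $(j,2)$ otherwise.

At time $t_{j+1}$ we then have $x^j=0$ and $x^{j+1}=\theta^{j+1}(a_{j+1},1-a_{j+1})$, as required. The standard trajectory reaches $x=0$ at time $t_*$, and it has zero cost in both problems.

### 3.2. The second variation along the standard trajectory

**Lemma 3.1.** *In either problem, consider a trajectory of zero cost whose control is standard on $[0,t_*]$. Its extremal lift has $p\equiv0$, and the vector $(\delta p,\delta q)=(0,\partial_a)$ does not belong to $\mathcal L_T$.*

*Proof.* The function $g$ is at its minimum at $q(0)$, and the running cost of every active mode is at its minimum at $q(t)$. So their differentials vanish there, and $p\equiv0$. Formula (11) of Appendix A becomes
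$$Q=|\delta x(0)-\iota'\delta a|^2+\delta b(0)^2+\int_0^T\sum_l\gamma_l\,\delta q_l^2\,dt.$$
We show that for some $c>0$ all variations satisfy
$$Q\ge c\,\delta a^2. \tag{10}$$

On $[0,t_*]$ the control is at vertices. So only time variations are available, and $\delta\dot x=u_0\dot x$. On $[t_j,t_{j+1}]$ the pair $\delta x^{j+2}$ is constant; call it $\epsilon_j$. Put also $\epsilon_{-1}=\delta x^1(0)$. Then
$$Q\ge|\epsilon_{-1}|^2+\sum_{j\ge0}\theta^j|\epsilon_j|^2 .$$

Let $s_1,s_2$ be the integrals of $u_0$ over the two arcs in $[t_j,t_{j+1}]$. If $a_j\ge\frac12$, then
$$\delta x^j(t_j)=\epsilon_{j+1}+\big(\tfrac12s_1+s_2,\ \tfrac12s_1\big),\qquad\delta x^{j+1}(t_{j+1})=\epsilon_{j-1}+\theta(s_1,s_2).$$
If $a_j<\frac12$, the two entries of the first parenthesis are exchanged. Define
$$D_j=(1-a_j)\,\delta\alpha^j(t_j)-a_j\,\delta\beta^j(t_j),$$
and put $s=(1-a_{j+1})s_1-a_{j+1}s_2$. Apart from the terms in $\epsilon$, we have $D_j=\mp s/2$ and $D_{j+1}=\theta s$. Therefore
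$$2\theta|D_j|\le|D_{j+1}|+|\epsilon_{j-1}|+2|\epsilon_{j+1}|.$$

For each variation the sequence $D_j$ is bounded, and $2\theta>1$. Iterating, we get
$$|D_0|\le C\sum_{j\ge-1}(2\theta)^{-j}|\epsilon_j|\le C\Big(\sum_{j\ge-1}(4\theta^3)^{-j}\Big)^{1/2}Q^{1/2}.$$
The series converges because $4\theta^3>1$. Also $|D_0-\delta a|\le|\delta x(0)-\iota'\delta a|\le Q^{1/2}$. This proves (10).

Every vector $(\xi,A\mathbf v)\in\mathcal L(W)$ satisfies $\langle\xi,A\mathbf v\rangle=Q(\mathbf v,\mathbf v)\ge c\,\delta a^2$. Passing to the limit and setting $\delta\tau=0$, we find that $\langle\delta p,\delta q\rangle\ge c\,\delta a^2$ on $\mathcal L_T$. The vector $(0,\partial_a)$ violates this inequality. ∎

*Proof of the first part of Theorem 3.1.* In Problem I, follow the standard trajectory and then rest until time $T$. The cost is zero, $p^a\equiv0$ and $q^a(T)=(0,0,a)$. By Lemma 3.1, $\partial_a\lambda^a(T)\notin\mathcal L_T$ for every $a$.

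It remains to prove the Lipschitz estimate. In Problem I the component $\gamma(t)$ of the control does not depend on $a$. So the only nonzero part of the primitive of $u^{a'}-u^a$ is $x^{a'}-x^a-\iota(a')+\iota(a)$.

On $[t_j,t_{j+1}]$, the vector $\theta^{-j}x^a(t)$ is a continuous piecewise affine function of $\theta^{-j}(t-t_j)$ and $a_j$. This function depends only on $j$ modulo $3$. Since $|a'_j-a_j|\le2^j|a'-a|$, we obtain
$$\|x^{a'}-x^a\|^r_{L^r}\le C|a'-a|^r\sum_{j\ge0}\big(\theta(2\theta)^r\big)^j.$$
At $\theta=4^{-1/3}$ the ratio of this series equals $2^{(r-2)/3}<1$. Hence the series converges for $\theta$ slightly larger. ∎

*Proof of the second part of Theorem 3.1.* In Problem II, let
$$\Omega=\{|x|_\infty<\tfrac12,\ \ \tfrac12<b<1,\ \ 0<a<1\}.$$
To reach a point of $\Omega$ at zero cost, follow the standard trajectory, rest until time $T-b$, and then use a constant convex combination of exit modes. So $V=0$ on $\Omega$, and the right side of (9) contains $(0,\partial_a)$. By Lemma 3.1, it suffices to show that every zero-cost trajectory ending in $\Omega$ has the standard control on $[0,t_*]$.

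Such a trajectory starts at $(\iota(a),0,a)$. Write its control as a measurable convex combination of modes. At almost every time, a mode has positive weight only if its penalized coordinates vanish. Once $b>0$, only exit modes are allowed, so they are used exactly on $[T-b(T),T]$. At the start of that interval, the sum of the six coordinates of $x$ must therefore exceed $-9$.

Before then, this sum starts at $1$ and decreases at the rate $1/t_*$ as long as $x\ne0$. Since $T-b(T)>10t_*$, the trajectory must reach $x=0$ before the exit begins.

Suppose that the control is standard up to $t_j$, and let $t'>t_j$ be the first time at which $x^j=0$. On $(t_j,t')$ only the modes $(j,\cdot)$ and $(j-1,\cdot)$ are allowed. Let $\mu(t)$ and $\mu'(t)$ be the times spent in these two groups since $t_j$.

The coordinates of $x^{j+1}$ sum to $\theta\mu$, and those of $x^{j-1}$ sum to $-\mu'$. The first group penalizes $x^{j-1}$ and the second penalizes $x^{j+1}$. Hence $\dot\mu\mu'=\mu\dot\mu'=0$, and so $\mu\mu'\equiv0$. Since $x^j$ gets emptied, $\mu(t')>0$. Thus only the modes $(j,\cdot)$ are used.

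It follows that $\alpha^j$ and $\beta^j$ are nonincreasing and end at zero. While both are positive, only mode $(j,0)$ is allowed. Once one of them vanishes it must stay zero, which leaves only the mode that empties the other. So the control is standard up to $t_{j+1}$, and induction finishes the proof. ∎

## Appendices

### A. The second variation

*Proof of Proposition 1.1.* We work in the extended space and omit the hats. For a comparison trajectory $\tilde q$ with control $\tilde w$,
$$\nu J-\langle p(T),\tilde q(T)\rangle=\nu g(\tilde q(0))-\langle p(0),\tilde q(0)\rangle-\int_0^T\big(\langle\dot p,\tilde q\rangle+h_{\tilde w}(p,\tilde q)\big)\,dt .$$
The boundary term has a critical point on $N_0$ at $q(0)$; let $\Gamma$ be its Hessian. By the adjoint equation and (1), the integrand has a critical point on $\mathbb R^{n+1}\times S(t)$ at $(q(t),w(t))$. So only the first variations of the trajectory enter $Q$:
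$$Q(\mathbf y,\mathbf y')=\Gamma(\zeta,\zeta')-\int_0^T\big(\partial^2_qh_w(\delta q,\delta q')+\partial_qh_v\,\delta q'+\partial_qh_{v'}\,\delta q\big)\,dt. \tag{11}$$

Put $\eta=(\delta p,\delta q)=\Phi_t(R+Xy)$. This curve solves
$$\dot\eta=D\vec h_w\,\eta+\vec h_v,\qquad\eta(0)=z_0 .$$
Its second component is therefore the first variation of the trajectory, and $A\mathbf y=x$. The same equation gives
$$\frac d{dt}\langle\delta p,\delta q'\rangle=-\partial_q^2h_w(\delta q,\delta q')-\partial_qh_v\,\delta q'+\partial_ph_{v'}\,\delta p .$$
Since $z_0$ is tangent to $\mathcal N$, we have $\langle\delta p(0),\zeta'\rangle=\Gamma(\zeta,\zeta')$. Substitution in (11) yields
$$Q(\mathbf y,\mathbf y')=\langle\xi,x'\rangle-\int_0^Tdh_{v'}(\eta)\,dt .$$
Finally, $\Phi_t$ is symplectic, so $dh_{v'}(\eta)=\sigma(R+Xy,Xv')=\psi v'+G_t(y,v')$. ∎

### B. Proofs of the auxiliary lemmas

*Proof of Lemma 1.1.* Since $\mathcal L$ is Lagrangian, it suffices to show that $\langle\xi,x'\rangle=\langle\xi',x\rangle$ for every $(\xi',x')\in\mathcal L$.

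Choose a maximal family $\mathbf n_l$ with $Q(\mathbf n_l,\mathbf n_{l'})=-\delta_{ll'}$. It is finite, and the form
$$Q_+=Q+\sum_lQ(\cdot,\mathbf n_l)\,Q(\cdot,\mathbf n_l)$$
is nonnegative. Take increasing finite-dimensional spaces $W_j$, containing $\mathbf v_1,\dots,\mathbf v_j$ and all the $\mathbf n_l$, with $\mathcal L(W_j)\to\mathcal L$. There are $\xi'_j\to\xi'$ and $\mathbf v'_j\in W_j$ such that $A\mathbf v'_j\to x'$ and
$$Q(\mathbf v'_j,\cdot)=\langle\xi'_j,A\,\cdot\,\rangle\quad\text{on }W_j .$$

The numbers $Q(\mathbf v_j,\mathbf n_l)$ and $Q(\mathbf v'_j,\mathbf n_l)$ converge, and both sequences of vectors are bounded for $Q_+$. Pass to subsequences that converge weakly in the Hilbert space defined by $Q_+$. Then the two iterated limits of $Q(\mathbf v_i,\mathbf v'_j)$ agree. Letting $i\to\infty$ first gives $\langle\xi,x'\rangle$, and letting $j\to\infty$ first gives $\langle\xi',x\rangle$. ∎

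*Proof of Lemma 2.1.* We use a tagged partition of McShane's type [11], with nodes chosen where $y$ is not too large.

Fix $\varepsilon,\rho_0\in(0,1)$. Choose a uniformly continuous $\phi$ such that $F=|y-\phi|^2$ has integral less than $\varepsilon$ over $[\alpha-1,\beta+1]$.

For each $t\in[\alpha,\beta]$, consider $F(t-\rho)+F(t+\rho)$ for $0<\rho<\min(\delta(t),\rho_0)$. Choose $\rho=\rho(t)$ so that $t\pm\rho$ are Lebesgue points and this expression exceeds its essential infimum by at most $\varepsilon$. Then
$$\rho\,\big(F(t-\rho)+F(t+\rho)\big)\le\int_{t-\rho}^{t+\rho}F+\varepsilon\rho. \tag{12}$$

From the intervals $(t-\rho,t+\rho)$ extract a minimal finite cover $I_1,\dots,I_N$ of $[\alpha,\beta]$, with centres $t_1<\dots<t_N$. By minimality, the left ends increase, the right ends increase, and only consecutive intervals meet. Let $s_i$ be the end of $I_i\cap I_{i+1}$ that is an end of the longer of these two intervals, either one in case of a tie. Put $s_0=t_0=\alpha$ and $s_N=t_{N+1}=\beta$. Then
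$$s_0\le s_1\le\dots\le s_N,\qquad s_{i-1},s_i\in\overline{I_i}.$$

Let $\bar y=y(s_i)$ on $(t_i,t_{i+1})$. At $t_i$ we pass from $y(s_{i-1})$ to $y(s_i)$ as follows, omitting zero jumps.

- If $s_i\le t_i$, both values lie in $Y(t_i-)$, and we jump at $t_i-$.
- If $t_i\le s_{i-1}$, both values lie in $Y(t_i+)$, and we jump at $t_i+$.
- Otherwise their difference equals $\Delta^-+\Delta^+$ with $\Delta^\pm\in E(t_i\pm)$, and we make both jumps. The intermediate value lies in $Y(t_i-)\cap Y(t_i+)$.

It remains to estimate the error. We have $t_{i+1}-t_i\le2\max(\rho(t_i),\rho(t_{i+1}))$, and no point lies in three of the intervals. So (12) gives
$$\sum_{i=0}^NF(s_i)(t_{i+1}-t_i)\le4\varepsilon+2\varepsilon(\beta-\alpha+2)+\rho_0\big(F(\alpha)+F(\beta)\big).$$
On $(t_i,t_{i+1})$ we have $|t-s_i|\le3\rho_0$ and
$$|\bar y(t)-y(t)|\le F(s_i)^{1/2}+|\phi(s_i)-\phi(t)|+F(t)^{1/2}.$$
Taking first $\varepsilon$ and then $\rho_0$ small makes $\|\bar y-y\|_{L^2}$ as small as we wish. ∎

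*Proof of Lemma 2.2.* Fix a countable dense set of unit vectors, and a countable base for the product of $\mathbb R^m$ with the target of $\Psi$.

Suppose that the limit directions at $a$ are all orthogonal to some unit vector. Choose $\ell$ in the dense set within $1/4$ of that vector. By compactness of the sphere, $(a,\Psi(a))$ has a basic neighbourhood $O$ such that
$$|\langle a'-a,\ell\rangle|\le\tfrac12|a'-a|\quad\text{whenever }(a',\Psi(a'))\in O.$$
Any two points that receive the same pair $(\ell,O)$ satisfy this inequality. So all such points lie on one Lipschitz graph over $\ell^\perp$. There are countably many pairs. ∎

## References

1. A. Agrachev, *Feedback-invariant optimal control theory and differential geometry, II. Jacobi curves for singular extremals*, J. Dynam. Control Systems 4 (1998).
2. A. Agrachev, I. Beschastnyi, *Jacobi fields in optimal control: Morse and Maslov indices*, arXiv:1810.02960.
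3. A. Agrachev, R. Gamkrelidze, *Symplectic geometry for optimal control*, in: Nonlinear Controllability and Optimal Control, Dekker, 1990.
4. A. Agrachev, M. Motta, *Second order optimality conditions for piecewise regular extremals in optimal control*, arXiv:2607.10434.
5. A. Agrachev, G. Stefani, P. Zezza, *Strong optimality for a bang-bang trajectory*, SIAM J. Control Optim. 41 (2002).
6. M. S. Aronna, J. F. Bonnans, A. Dmitruk, P. Lotito, *Quadratic order conditions for bang-singular extremals*, Numer. Algebra Control Optim. 2 (2012).
7. P. Cannarsa, H. Frankowska, T. Scarinci, *Second-order sensitivity relations and regularity of the value function for Mayer's problem in optimal control*, arXiv:1408.5354.
8. C. Chase, J. Serrano, P. Ramadge, *Periodicity and chaos from switched flow systems*, IEEE Trans. Automat. Control 38 (1993).
9. B. S. Goh, *Necessary conditions for singular extremals involving multiple control variables*, SIAM J. Control 4 (1966).
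10. R. Hildebrand, L. Lokutsievskiy, M. Zelikin, *Typicalness of chaotic fractal behaviour of integral vortexes in Hamiltonian systems with discontinuous right hand side*, arXiv:1506.02320.
11. E. J. McShane, *A unified theory of integration*, Amer. Math. Monthly 80 (1973).
12. L. Poggiolini, M. Spadini, *Bang-bang trajectories with a double switching time: sufficient strong local optimality conditions*, arXiv:1010.1149.
13. R. T. Rockafellar, *Second-order convex analysis*, J. Nonlinear Convex Anal. 1 (2000).
14. S. Saks, *Theory of the Integral*, 2nd ed., Warsaw, 1937.
15. M. Zelikin, V. Borisov, *Theory of Chattering Control*, Birkhäuser, 1994.
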